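# Separation of crossing classes: the sharp resolution limit and the number of labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mhaskar and O'Dowd proposed to classify data by separating the supports of the class measures, as one separates point sources in a signal, and then querying one label per class. Their theory needs a gap of order $1/n$ between the classes, where $n$ is the degree of a kernel. We remove the need for a gap when the classes are closed manifolds of Hölder smoothness $\beta>1$, which may cross or be tangent. It suffices that no class stays within $Cn^{-\beta}$ of another throughout a ball of radius $1/n$. The number of classes, and each class to accuracy $n^{-\beta}$, can then be recovered from the Fourier coefficients of degree less than $n$, or from about $n^\alpha\log n$ samples, where $\alpha$ is the dimension. In both settings the threshold is optimal up to a constant. For classes crossing in codimension $\gamma$, one label per class suffices for perfect classification if and only if $\beta\gamma>\alpha$. For real analytic classes, none containing another, it always suffices. Under Gaussian noise, the Bayes partition can be learned without labels.

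## 1 Introduction

A basic problem of active learning is the following. Let $x_1,\dots,x_M$ be independent samples from an **unknown** mixture $\mu=\sum_{k=1}^K a_k\mu_k$. The label of $x_j$ is the index of the component that produced it, and an oracle reveals any label at a cost. One wants to find $K$ and to label every point correctly with as few queries as possible.

Mhaskar and O'Dowd [1], following Cloninger and Mhaskar [2], treat this as a problem of signal separation. They estimate the supports $\mathbb X_k$ of the measures $\mu_k$ with a localized trigonometric kernel of degree $n$, and query one point in each. Their aim is perfect classification with a minimal number of labels, even for classes that touch or overlap.

Their theorems do not reach that case. Theorem 5.2 of [1] splits a set containing the support of $\mu$ into pieces at mutual distance $\gtrsim1/n$, so it cannot separate classes whose union is connected. Their first experiment, a circle crossing an ellipse, is of this kind.

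We solve the problem for smooth classes by changing the notion of separation. Instead of the distance from a *point* of one class to another class, we use the largest such distance over a *ball* of radius $r$ in the first class. This quantity, $\eta(r)$, is positive for crossing classes. We show that the resolution limit is
$$\eta(1/n)\sim n^{-\beta}.$$

Our contributions are these.

- From the Fourier coefficients of degree less than $n$ we recover the support of $\mu$ to accuracy $n^{-\beta}$, however the classes meet. Above the resolution limit we recover $K$ and every class.
- We prove the same for $M\sim n^\alpha\log n$ samples, with classes of different dimensions and constants independent of the ambient dimension.
- We prove matching lower bounds in both settings, including the logarithm.
- We find exactly when $K$ labels suffice for crossing classes. Otherwise we determine the number of labels needed up to a logarithmic factor.
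- We give one procedure, with no tuning parameters, that perfectly classifies real analytic classes with $K$ labels. We also obtain asymptotically Bayes optimal clustering of crossing classes under Gaussian noise.

Section 2 reviews earlier work, and Section 3 explains the main idea with point sources. Section 4 contains the definitions and Section 5 the theorems. The algorithm is in Section 6 and the proofs are in Section 7. We report no numerical experiments.

## 2 Related works

Our starting point is [1]. We go beyond it in three ways.

1. The classes may intersect, and the resolution improves from $1/n$ to $n^{-\beta}$.
2. Fourier data and samples are treated by one algorithm and have the same threshold.
3. The resolution and the number of labels come with lower bounds.

In exchange we assume smoothness, whereas [1] works in any compact metric space. Remark 5.1 shows that some such assumption is needed.

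**Clustering of manifolds.** The closest work on samples is by Arias-Castro, Chen and Lerman [3]. They separate disjoint $C^2$ manifolds at distance $\gg(\log M/M)^{2/\alpha}$ by local linear fits, and suggest fits of higher order for smoother manifolds. They cluster intersecting manifolds perfectly only under stringent conditions on the dimension of the intersection and the angle of incidence. Local PCA [4] separates manifolds meeting at a positive angle, except near the intersection. Spectral convergence for such unions is studied in [5, 6].

Local polynomials give the rate $(\log M/M)^{\beta/\alpha}$ for estimating one manifold [7]. Tests based on thin slabs appear in [9], and in [8] for unions of immersed $C^2$ manifolds. Our patch test is a higher order version of these ideas and needs no angle condition.

**Super-resolution.** For point sources the resolution limit is of order $1/n$ [10, 11]. General measures are approximated from their Fourier coefficients in [12, 13], where $1/n$ is the natural scale. Algebraic supports can be found exactly by annihilating polynomials [13, 14], and products of such polynomials describe unions [17]. Jump curves of piecewise smooth functions are reconstructed in [15]. The use of the Christoffel function to detect supports is developed in [16]. We know of no earlier theorem that separates intersecting, non-algebraic manifolds from finitely many Fourier coefficients at the optimal scale. Our main new tool is the annihilating polynomial of Lemma 7.5.

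**Nonparametric mixtures.** Bayes optimal clustering and the recovery of components are studied in [18, 19] under separation assumptions. In [19] the components are Gaussian convolutions of measures on disjoint intervals. Theorem 5.5 allows the underlying supports to cross. Its moment estimator is the standard unbiased one, as in [20].

## 3 From point sources to crossing classes

Prony's method certifies that a point is not a source by exhibiting a polynomial that equals $1$ there and vanishes at every source. On a ball of radius $h$, a smooth class is only within $h^\beta$ of an algebraic set. The certificate must tolerate this error.

**Example 3.1.** Let a measure on $\mathbb R$ be supported within $\varepsilon$ of $\omega_1,\dots,\omega_K$. Put $\delta_k=|\omega_k|$, and suppose $\varepsilon\ll\delta_1\le\dots\le\delta_K$. We want to certify that $0$ is not in the support.

The Prony polynomial $\prod_k(1-y/\omega_k)$ may fail. If $K=3$, $\delta_1=\delta_2=\delta$ and $\delta_3=1$, it has size $\varepsilon/\delta^2$ near $\omega_3$. It is therefore useless unless $\delta\gg\sqrt\varepsilon$.

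Consider instead $\prod_k(1-y/\omega_k)^{2^k}$. Within $\varepsilon$ of $\omega_j$ it is at most a constant, depending on $K$, times
$$(\varepsilon/\delta_j)^{2^j}\prod_{k<j}(\delta_j/\varepsilon)^{2^k}=(\varepsilon/\delta_j)^2 .$$
This is small for every arrangement of the sources. ∎

We apply this device to the sheets that pass through a ball. The table summarizes the correspondence.

| | Point sources | Classes in [1] | This paper |
|---|---|---|---|
| Data | Fourier coefficients | samples | either |
| Key quantity | $\eta(0)$ | $\eta(0)$ | $\eta(1/n)$ |
| Threshold | $1/n$ | $1/n$ | $n^{-\beta}$ |

## 4 Background

We work on $\mathbb T^q=\mathbb R^q/(2\pi\mathbb Z)^q$ with the flat distance $|x-y|$. Bounded Euclidean data can be rescaled into $[-1,1]^q$. When working near a point, we lift to $\mathbb R^q$ and use the nearest lifts. The closed $r$-neighborhood of a point or set $A$ is $\mathbb B(A,r)$.

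We write $\hat\mu(\ell)=\int e^{-i\ell\cdot x}d\mu(x)$. The norm $\|\nu\|_{BL}$ is the supremum of $|\int g\,d\nu|$ over $1$-Lipschitz $g$ with $|g|\le1$.

Fix integers $1\le\alpha<q$ and $B\ge2$, and a real number $\beta>1$. Put $m=\lceil\beta\rceil-1$ and $b=m^2+1$, so that $\beta\le m+1\le b$.

**The constant convention.** *Constants $c,C$, and those implied by $\lesssim,\gtrsim,\sim$, depend only on $\alpha,\beta,B$ and the exponent $\gamma$ below. For Fourier data they may also depend on $q$, and in Theorem 5.5 on $q$ and $\sigma$. Constants with subscripts keep their values. We always assume that $n$, $M$ and $1/h$ exceed a sufficiently large constant.*

### 4.1 Smooth classes

**Definition 4.1.** A **patch** of dimension $d\in\{1,\dots,\alpha\}$ with center $x$ is a map
$$Q(t)=x+At+p(t),\qquad t\in\mathbb R^d .$$
Here $A:\mathbb R^d\to\mathbb R^q$ is a linear isometry. The map $p$ is a polynomial of degree at most $m$ without constant or linear terms, with $A^Tp=0$ and $\max_{|t|\le1}|p(t)|\le B$. We put
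$$Q[r]=\{Q(t):|t|\le r\},\qquad f_Q(y)=y-Q\big(A^T(y-x)\big).$$

**Definition 4.2.** A compact connected set $X\subset\mathbb T^q$ is a **smooth class** of dimension $d$ if each $x\in X$ is the center of a $d$-dimensional patch $Q_x$ such that
$$|f_{Q_x}(y)|\le B|y-x|^\beta\quad(y\in X\cap\mathbb B(x,1)),\qquad \operatorname{dist}(Q_x(t),X)\le B|t|^\beta\quad(|t|\le1).\tag{4.1}$$

A compact connected submanifold without boundary of class $C^{m,\beta-m}$ is a smooth class when $B$ is large. Take for $Q_x$ the Taylor polynomial of its parametrization as a graph over the tangent space.

### 4.2 Measures

**Definition 4.3.** A mixture $\mu=\sum_{k=1}^Ka_k\mu_k$ of probability measures is **admissible** if each $\mathbb X_k=\operatorname{supp}\mu_k$ is a smooth class, of dimension $\alpha_k\le\alpha$, and
$$a_k\mu_k(\mathbb B(x,r))\ge r^\alpha/B\qquad(x\in\mathbb X_k,\ 0<r\le1).\tag{4.2}$$
It is **equidimensional** if, in addition, all $\alpha_k$ equal $\alpha$ and $\mu(\mathbb B(x,r))\le Br^\alpha$ for all $x$ and $r$.

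The mass bounds are the detectability condition of [1], applied to each class. By (4.2), $K\le B$. We write $\mathbb X=\bigcup_k\mathbb X_k$.

**Definition 4.4.** The **separation at scale $r$** is
$$\eta(r)=\min_{j\ne k}\ \inf_{x\in\mathbb X_j}\ \max_{y\in\mathbb X_j\cap\mathbb B(x,r)}\operatorname{dist}(y,\mathbb X_k),$$
with $\eta=\infty$ if $K=1$. The **overlap** $\mathcal O(\delta)$ is the set of points within $\delta$ of at least two classes. We say that $\mu$ has **overlap exponent** $\gamma>0$ if $\mu(\mathcal O(\delta))\le B\delta^\gamma$ for all $\delta>0$.

**Example 4.1.** The function $\eta$ is nondecreasing, and $\eta(0)$ is the usual minimal separation. Curves crossing at a nonzero angle have $\eta(r)\sim r$ and $\gamma=1$. Curves meeting like $y=0$ and $y=x^s$ have $\eta(r)\sim r^s$ and $\gamma=1/s$. ∎

## 5 Main results

Our first theorem solves the signal separation problem for sources that are smooth classes.

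**Theorem 5.1.** *There are constants $S$ and $C$ with the following property. Let $\mu$ be equidimensional, and let numbers $v_\ell$ be given with $|v_\ell-\hat\mu(\ell)|\le n^{-2S}$ for $\ell\in\mathbb Z^q$, $|\ell|_\infty<n$.*

*(a) From these numbers, Algorithm 1 produces a set $\mathcal G$ with $\mathbb X\subseteq\mathcal G\subseteq\mathbb B(\mathbb X,Cn^{-\beta})$.*

*(b) If*
$$\eta(1/n)\ge Cn^{-\beta},\tag{5.1}$$
*then it produces exactly $K$ sets, which can be numbered so that*
$$\mathbb X_k\subseteq\mathcal G_k\subseteq\mathbb B(\mathbb X_k,Cn^{-\beta}).\tag{5.2}$$

*(c) If (5.1) holds and $\mu$ has overlap exponent $\gamma$, one also obtains signed measures $\nu_k$ with $\|\nu_k-a_k\mu_k\|_{BL}\lesssim n^{-\min(\gamma,1)}$.*

The same threshold governs classification from samples.

**Theorem 5.2.** *There is a constant $C$, independent of $q$, with the following property. Let $x_1,\dots,x_M$ be independent samples from an admissible $\mu$, and let $M\ge n^\alpha\log M$. With probability at least $1-1/M$, Algorithm 1 applied to the samples satisfies conclusions (a) and (b) of Theorem 5.1. On this event, if (5.1) holds, it labels every sample point correctly using at most*
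$$K+\#\{j:x_j\in\mathcal O(Cn^{-\beta})\}$$
*queries.*

Next come the lower bounds. Procedures may be randomized and may choose their queries adaptively. For an integer $1\le\gamma\le\min(\alpha,q-\alpha)$, let $\mathcal P_\gamma$ be the set of equidimensional measures with overlap exponent $\gamma$ and with $\eta(r)\ge r/B$ for $r\le1$. This family models classes crossing in codimension $\gamma$.

**Theorem 5.3.** *Let $B$ be large enough in terms of $\alpha$ and $\beta$.*

*(a) There are two equidimensional measures with the same Fourier coefficients for $|\ell|_\infty<n$, such that one has a single class and the other has two classes at distance at least $cn^{-\beta}$. Their supports are at Hausdorff distance at least $cn^{-\beta}$.*

*(b) For every procedure making at most $\sqrt M$ queries, there is an equidimensional measure, with two classes at distance at least $c(\log M/M)^{\beta/\alpha}$, on which it labels all points correctly with probability $o(1)$.*

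*(c) Let $\beta\gamma\le\alpha$. For every procedure making at most $2+cM^{1-\beta\gamma/\alpha}$ queries, there is a measure in $\mathcal P_\gamma$ with two classes on which it mislabels some point with probability at least $c$.*

Since $\eta(1/n)\ge\eta(0)$, parts (a) and (b) show that only the constant in (5.1) can be improved. Now take $n=(M/\log M)^{1/\alpha}$ in Theorem 5.2. On $\mathcal P_\gamma$, condition (5.1) holds, and the expected number of sample points in $\mathcal O(Cn^{-\beta})$ is $\lesssim Mn^{-\beta\gamma}$. Markov's inequality and part (c) give the following.

**Corollary 5.1.** *Let $B$ be as in Theorem 5.3. Perfect classification with $K$ queries is possible, with probability tending to $1$ uniformly on $\mathcal P_\gamma$, if and only if $\beta\gamma>\alpha$. If $\beta\gamma\le\alpha$, the number of further queries needed for a fixed small failure probability lies between constant multiples of $M^{1-\beta\gamma/\alpha}$ and $M^{1-\beta\gamma/\alpha}(\log M)^{\beta\gamma/\alpha}$.*

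For analytic classes, neither the parameters nor the manner of intersection need be known.

**Theorem 5.4.** *There is a procedure, depending only on $q$, with the following property. Let $\mathbb X_1,\dots,\mathbb X_K$ be compact connected real analytic submanifolds of $\mathbb T^q$ without boundary, of dimensions between $1$ and $q-1$, none contained in another. Let $a_k>0$, and let $\mu_k$ have a density on $\mathbb X_k$ bounded above and away from $0$. Then, with probability tending to $1$ as $M\to\infty$, the procedure finds $K$ and labels all $M$ points correctly with exactly $K$ queries.*

Finally, suppose we observe only $x_j+\sigma\xi_j$, where the $\xi_j$ are independent standard Gaussian vectors and $\sigma>0$ is known. Every class now has full support, and the benchmark is the Bayes risk.

**Theorem 5.5.** *Let $\mu$ be equidimensional and supported in $[-1,1]^q$, with overlap exponent $\gamma$. Suppose (5.1) holds for $n=\lfloor c\log M/\log\log M\rfloor$, where $c$ is a small constant. From $M$ unlabeled noisy samples one obtains, with probability at least $1-M^{-1/2}$, the number $K$ and a classifier on $\mathbb R^q$ whose risk, after a permutation of the labels, exceeds the Bayes risk by $\lesssim n^{-\min(\gamma,1)}$.*

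Thus a circle and an ellipse that cross are classified perfectly with two labels when $M$ is large. With Gaussian noise, as in [1, Section 7.1], they are clustered with asymptotically optimal risk.

**Remark 5.1.** The constructions for Theorem 5.3(a) and (b) also work for $\beta=1$, where they give detectable measures on Lipschitz graphs. So the resolution $1/n$ cannot be improved in the generality of [1]. The rate $1/n$ in Theorem 5.1(c) is also optimal. The densities proportional to $1\pm\frac12\cos nu_1$ on a flat subtorus give the same data and are at distance $\gtrsim1/n$. ∎

## 6 The patch linking algorithm

### 6.1 Algorithm description

The algorithm looks for patches that pass close to many points of a *witness set* $W$, and links patches that nearly coincide. The constant $c_0$ comes from Lemma 7.1. The constants $C_0\le C_1$ and $\Theta$ are fixed in the proofs.

**Algorithm 1.** The input is a scale $h$, a set $W$ and a family of candidate patches. Put $\varepsilon=C_1h^\beta$.

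1. **Accept** a candidate $Q$ if every ball of radius $c_0h$ inside $\{|t|\le h\}$ contains a point $t$ with $\operatorname{dist}(Q(t),W)\le C_0h^\beta$. Let $\mathcal G$ be the union of the tubes $\mathbb B(Q[h],\varepsilon)$ of the accepted patches.
2. For accepted patches, write $Q\to Q'$ if $Q[h/4]\subseteq\mathbb B(Q'[h],2\varepsilon)$. **Discard** $Q$ if $Q\to Q'$ for some accepted $Q'$ of larger dimension.
3. **Join** two remaining patches if $Q\to Q'$ or $Q'\to Q$. For each connected component of this graph, output the union $\mathcal G_k$ of its tubes.
4. For samples, **query** every point that lies in several of the $\mathcal G_k$. For each $k$, query one point that lies in $\mathcal G_k$ alone, if there is one, and give its label to all such points.

### 6.2 Input for Fourier data

Put
$$L=m^22^{B+1},\qquad\kappa=b\,2^{B+2},\qquad S=\kappa+q,\qquad N=\lfloor n/(8S)\rfloor,\qquad h=1/N,\qquad\tau=n^{-2S}.$$
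Then $8/n\le h\lesssim1/n$. The kernel
$$\Psi(u)=\prod_{i=1}^q\left(\frac{\sin(Nu_i/2)}{N\sin(u_i/2)}\right)^{2S}$$
has nonnegative Fourier coefficients with sum $1$, and
$$\Psi(u)\gtrsim1\quad(|u|\le h),\qquad0\le\Psi(u)\lesssim(1+|u|/h)^{-2S}.\tag{6.1}$$

For a trigonometric polynomial $U=\sum_{|\ell|_\infty<n}u_\ell e^{i\ell\cdot y}$, put $V[U]=\operatorname{Re}\sum u_\ell v_{-\ell}$. If $U$ is real, this differs from $\int U\,d\mu$ by at most $\tau\sum|u_\ell|$.

Let $\Pi$ be the space of real trigonometric polynomials of degree at most $L$ in each variable. Its dimension is $D=(2L+1)^q$. Let $\|T\|$ be the $\ell^2$ norm of the coefficients of $T$. For $T\in\Pi$, the polynomial $T^2\Psi(\cdot-w)$ has degree less than $n$ in each variable, and its coefficients have absolute sum at most $D\|T\|^2$. Hence the quadratic form $\mathcal E_w(T)=V[T^2\Psi(\cdot-w)]+\tau D\|T\|^2$ satisfies
$$0\le\mathcal E_w(T)-\int T(y)^2\Psi(y-w)\,d\mu(y)\le2\tau D\|T\|^2.\tag{6.2}$$
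Define
$$F(w)=\inf\{\mathcal E_w(T):T\in\Pi,\ T(w)=1\},\qquad W=\{w:F(w)\ge\Theta h^\alpha\}.$$
Thus $F$ is a localized Christoffel function. Allowing only $T\equiv1$ would give a kernel estimator of the type used in [1]. The candidates are all patches of dimension $\alpha$.

### 6.3 Input for samples

Let $W=\{x_1,\dots,x_M\}$ and $h=C_2/n$, with $C_2\ge8$ a large constant. Consider each $x\in W$, each $d\le\alpha$, and each set $Z\subseteq W\cap\mathbb B(x,3h)$ of at most $(5/c_0)^\alpha$ points. Take as a candidate one $d$-dimensional patch $Q$ centered at $x$ with $|f_Q|\le B(3h)^\beta$ on $Z$, if such a patch exists.

**Remark 6.1.** For fixed $\alpha,\beta,B$, the sample version uses a number of operations polynomial in $M$ and $q$, in the real number model with extraction of roots of bounded degree. Indeed, there are polynomially many candidates. After a rotation fixing $x$ and $Z$, each can be sought in a subspace of bounded dimension. Every search and test then involves boundedly many real variables and polynomially many inequalities of bounded degree, so quantifier elimination applies [21]. The exponent is large. ∎

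## 7 Proofs

Let $Q$ be a patch with center $x$. We repeatedly use
$$f_Q\circ Q=0,\qquad y=Q(u)+f_Q(y)\quad\text{with }u=A^T(y-x),\ |u|\le|y-x|.\tag{7.1}$$
Apply equivalence of norms to the scalar polynomials $\langle p,e\rangle$, $|e|=1$. It shows that $|p(t)|\lesssim|t|^2$ and $\|Dp(t)\|\lesssim|t|$ on bounded sets. So $Q$ and $f_Q$ are Lipschitz on balls of fixed radius about $0$ and $x$, with constants independent of $q$. For any two patches, $f_{Q'}\circ Q$ is a polynomial of degree at most $m^2$.

### 7.1 Comparing patches and classes

**Lemma 7.1.** *Let $P_1,\dots,P_J:\mathbb R^d\to\mathbb R^q$ be polynomials of degree at most $m^2$, where $J\le B$ and $d\le\alpha$. Put $\delta_k=\max_{|t|\le h}|P_k(t)|$.*

*(a) For all $t$, $|P_k(t)|\lesssim\delta_k(1+|t|/h)^{m^2}$. If $|a|\le h$, then $\delta_k\lesssim\max_{|t-a|\le h/2}|P_k(t)|$.*

*(b) For a constant $c_0\in(0,1/2)$, there is a ball of radius $c_0h$ inside $\{|t|\le h\}$ on which $|P_k|\ge c_0\delta_k$ for every $k$.*

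*Proof.* Rescale to $h=1$. Part (a) is equivalence of norms for the polynomials $\langle P_k,e\rangle$.

For (b), omit the indices with $\delta_k=0$. Choose unit vectors $e_k$ so that $u_k=\langle P_k,e_k\rangle/\delta_k$ has supremum norm $1$ on the unit ball. Such tuples form a compact set, and their products are nonzero polynomials. Hence $|\prod_ku_k(t_0)|\ge c$ for some $|t_0|\le1/2$. Then $|u_k(t_0)|\ge c$ for each $k$, and the $u_k$ are uniformly Lipschitz. ∎

The next lemma says that closeness of patches of equal dimension is symmetric.

**Lemma 7.2.** *Let $Q,Q'$ be patches with centers $x,x'$, and put $\delta=\max_{|t|\le h}|f_{Q'}(Q(t))|$. Suppose $|x-x'|\le\min(2\delta,1)$. If $\delta\le h/10$, then $\dim Q\le\dim Q'$. If the dimensions are equal, then for any value of $\delta$ and all $s$,*
$$|f_Q(Q'(s))|\lesssim\delta(1+|s|/h)^{m^2}.$$

*Proof.* If $\delta>h/10$, then $|f_Q(Q'(s))|\lesssim|Q'(s)-x|\lesssim\delta$ for $|s|\le h$, and Lemma 7.1(a) applies.

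Let $\delta\le h/10$. Put $s(t)=A'^T(Q(t)-x')$ and $P=I-A'A'^T$. For $|t|\le h$ we have $|s(t)|\lesssim h$ and $|Q(t)-Q'(s(t))|\le\delta$. Therefore $|P(Q(t)-x')|\le\delta+Ch^2$. Subtracting the value at $t=0$ gives
$$|PAt|\le2\delta+Ch^2\le h/2\qquad(|t|\le h).$$
So $\|PA\|\le1/2$, and $E=A'^TA$ satisfies $|Et|\ge\frac{\sqrt3}2|t|$. In particular $\dim Q\le\dim Q'$.

If the dimensions agree, $E$ is invertible. For $|v|\le h/2$, the map $t\mapsto E^{-1}(v-A'^Tp(t))$ is a contraction of $\{|t|\le h\}$ into itself. Its fixed point satisfies $s(t)=s(0)+v$. At that point, since $f_Q(Q(t))=0$,
$$|f_Q(Q'(s(0)+v))|\lesssim|Q'(s(t))-Q(t)|\le\delta.$$
As $|s(0)|\le h$, Lemma 7.1(a) finishes the proof. ∎

Put $r_1=\min\{1/2,(2B)^{-1/(\beta-1)}\}$. Given a patch $Q$ with center $x$, call a class $\mathbb X_k$ **near** if $\operatorname{dist}(x,\mathbb X_k)\le r_1$. For each near class choose a point $z_k\in\mathbb X_k$ closest to $x$, and put
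$$f_k=f_{Q_{z_k}},\qquad\delta_k=\max_{|t|\le h}|f_k(Q(t))|,$$
where $Q_{z_k}$ is the patch of $\mathbb X_k$ from Definition 4.2.

**Lemma 7.3.** *Let $\mathbb X_k$ be near, let $y\in\mathbb X_k\cap\mathbb B(x,1/2)$, and put $\lambda=1+|y-x|/h$.*

*(a) $|f_k(y)|\lesssim h^\beta\lambda^b$.*

*(b) If $\dim Q=\alpha_k$, then $|f_Q(y)|\lesssim(\delta_k+h^\beta)\lambda^b$.*

*(c) If $\delta_k\le h/10$, then $\dim Q\le\alpha_k$ and $Q[h]\subseteq\mathbb B(\mathbb X_k,C(\delta_k+h^\beta))$.*

*Proof.* Write $z=z_k$. By (7.1) for $Q_z$ and by (4.1),
$$|x-z|=\operatorname{dist}(x,\mathbb X_k)\le|f_k(x)|+B|x-z|^\beta\le\delta_k+|x-z|/2.$$
Thus $|x-z|\le2\delta_k$, and Lemma 7.2 applies with $Q'=Q_z$.

Since $z$ is closest to $x$, we have $|y-z|\le2|y-x|\le1$. So (4.1) gives (a).

For (b), write $y=Q_z(s)+f_k(y)$ with $|s|\le2|y-x|$. Then $|f_Q(y)|\lesssim|f_Q(Q_z(s))|+|f_k(y)|$. Use Lemma 7.2 and (a).

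In (c), the claim about dimensions is Lemma 7.2. For $|t|\le h$, the point $Q(t)$ is within $\delta_k$ of some $Q_z(s)$ with $|s|\lesssim h$, and (4.1) gives the inclusion. ∎

### 7.2 Correctness of the algorithm

Say that a patch $Q$ with center $x$ **follows** $\mathbb X_k$ with constant $C$ if $\dim Q=\alpha_k$ and
$$Q[h]\subseteq\mathbb B(\mathbb X_k,Ch^\beta),\qquad|f_Q|\le Ch^\beta\ \text{ on }\mathbb X_k\cap\mathbb B(x,3h).$$

**Proposition 7.1.** *Assume the following, for some constant $\Lambda$.*

1. *For every $k$, each point of $\mathbb X_k$ is within $h/8$ of the center of a candidate that follows $\mathbb X_k$ with constant $C_0$.*
2. *For every $k$, each point of $\mathbb X_k$ is within $c_0h/2$ of a point of $W\cap\mathbb X_k$.*
3. *Every accepted patch has a near class with $\delta_k\le\Lambda h^\beta$.*

*If $C_1$ is large enough in terms of $C_0$ and $\Lambda$, then $\mathbb X\subseteq\mathcal G\subseteq\mathbb B(\mathbb X,2\varepsilon)$. If also $\eta(h/8)>4\varepsilon$, there are exactly $K$ components, and $\mathbb X_k\subseteq\mathcal G_k\subseteq\mathbb B(\mathbb X_k,2\varepsilon)$ after renumbering.*

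*Proof.* We first show that the candidates in condition 1 are accepted. Let $Q$ be one of them, and let $t_0$ be the center of a ball as in step 1. Since $C_0h^\beta\le c_0h/2$, condition 2 gives $w\in W\cap\mathbb X_k$ with $|w-Q(t_0)|\le c_0h$. Then $|w-x|\le3h$, and $t=A^T(w-x)$ satisfies $|t-t_0|\le c_0h$. Moreover $|w-Q(t)|=|f_Q(w)|\le C_0h^\beta$, as required.

From now on "follows" refers to the constant $C_1$. By condition 3 and Lemma 7.3, we can choose $C_1\ge C_0$ so that every accepted $Q$ has an index $k$ with
$$Q[h]\subseteq\mathbb B(\mathbb X_k,\varepsilon),\qquad\dim Q\le\alpha_k,\qquad Q\text{ follows }\mathbb X_k\text{ if }\dim Q=\alpha_k.\tag{7.2}$$
This gives $\mathcal G\subseteq\mathbb B(\mathbb X,2\varepsilon)$. By condition 1 and (7.1), each point of $\mathbb X_k$ lies in the tube of an accepted patch following $\mathbb X_k$. So $\mathbb X\subseteq\mathcal G$.

Now assume $\eta(h/8)>4\varepsilon$. We need two facts about accepted patches $Q,Q'$ with centers $x,x'$.

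*(I) If $Q[h]\subseteq\mathbb B(\mathbb X_k,\varepsilon)$, $Q'$ follows $\mathbb X_k$, and $|x-x'|\le h/2$, then $Q\to Q'$.*

A point of $Q[h/4]$ is within $\varepsilon$ of some $y\in\mathbb X_k$, and $|y-x'|\le h$. By (7.1), $y$ is within $\varepsilon$ of $Q'[h]$.

*(II) If $Q$ follows $\mathbb X_j$, $Q'[h]\subseteq\mathbb B(\mathbb X_k,\varepsilon)$, and $Q\to Q'$, then $j=k$.*

Take $z\in\mathbb X_j$ within $\varepsilon$ of $x$. Every $y\in\mathbb X_j\cap\mathbb B(z,h/8)$ has $|y-x|\le h/4$. So $y$ is within $\varepsilon$ of $Q[h/4]$, and hence within $4\varepsilon$ of $\mathbb X_k$. If $j\ne k$, this contradicts $\eta(h/8)>4\varepsilon$.

By (I) and condition 1, a patch with $\dim Q<\alpha_k$ in (7.2) is discarded. So each remaining patch follows a class, and that class is unique by (II) with $Q'=Q$. Conversely, suppose $Q$ follows $\mathbb X_j$ and $Q\to Q'$. Then (II) and (7.2) give $\dim Q'\le\alpha_j$, so $Q$ is not discarded.

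By (II), joined patches follow the same class. It remains to connect any two patches that follow $\mathbb X_k$. Since $\mathbb X_k$ is connected, it contains a chain with steps at most $h/4$ whose ends are within $\varepsilon$ of the two centers. Attach to each point of the chain a patch from condition 1. Consecutive centers are within $h/2$, so (I) joins the patches. Thus the components correspond to the classes, and the inclusions follow as for $\mathcal G$. ∎

To check condition 3, apply Lemma 7.1(b) to the polynomials $f_k\circ Q$ and use the acceptance test on the resulting ball. Every accepted $Q$ then has a witness $w\in W$ with
$$|w-x|\le3h,\qquad|f_k(w)|\ge c_0\delta_k-Ch^\beta\quad\text{for all near classes }\mathbb X_k.\tag{7.3}$$

### 7.3 Fourier data

In this subsection $\mu$ is equidimensional and $C_0=3^\beta B$. By (4.1), the patches $Q_x$ give condition 1. The next two lemmas give conditions 2 and 3.

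**Lemma 7.4.** *If the constant $\Theta$ is small enough, then for every $z\in\mathbb X_k$ the set $W$ meets $\mathbb X_k\cap\mathbb B(z,c_0h/2)$.*

*Proof.* Let $\nu$ be the restriction of $a_k\mu_k$ to this ball. Its mass is $\gtrsim h^\alpha$. Choose $T_i\in\Pi$ that form an orthonormal basis of the image of $\Pi$ in $L^2(\nu)$. Since $\int\sum T_i^2\,d\nu\le D$, some $w\in\operatorname{supp}\nu$ has $\sum T_i(w)^2\lesssim h^{-\alpha}$.

By continuity, each $T\in\Pi$ equals its expansion on $\operatorname{supp}\nu$. The Cauchy–Schwarz inequality, (6.1) and (6.2) give
$$T(w)^2\lesssim h^{-\alpha}\int T^2d\nu\lesssim h^{-\alpha}\mathcal E_w(T).$$
Hence $F(w)\gtrsim h^\alpha$. ∎

Fix such a $\Theta$.

**Lemma 7.5.** *There is a constant $\Lambda$ such that every accepted patch has a near class with $\delta_k\le\Lambda h^\beta$.*

*Proof.* Let $Q$ be accepted, and suppose all near classes have $\delta_k>\Lambda h^\beta$, where $\Lambda\ge1$. Implied constants in this proof do not depend on $\Lambda$. Number the near classes so that $\delta_1\le\dots\le\delta_J$, allowing $J=0$. Take $w$ from (7.3). For large $\Lambda$ we have $|f_k(w)|\ge c_0\delta_k/2$ for all $k\le J$.

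*The test polynomial.* Let $\theta(u)$ be the degree $m$ Taylor polynomial of $\arcsin$, evaluated at $\sin u$. Then $\theta(u)=u+O(|u|^{m+1})$. Put $\tilde y=w+\theta(y-w)$, with $\theta$ applied to each coordinate, and define
$$T(y)=\prod_{k=1}^J\left(\frac{|f_k(\tilde y)|}{\delta_k}\right)^{2^k}.$$
The exponents are even and their sum is less than $2^{B+1}$, so $T\in\Pi$. Also $T(w)\gtrsim1$. The values $f_k(\tilde y)$ are bounded and $\delta_k\ge h^\beta$, so
$$T^2\lesssim h^{-\kappa}\quad\text{on }\mathbb T^q.\tag{7.4}$$

*Its size on the support.* Let $y\in\mathbb X$ with $|y-w|\le r_1/2$. Then $|y-x|\le r_1$, so $y$ lies in a near class $\mathbb X_j$. Put $\lambda=1+|y-w|/h$, which is comparable to $1+|y-x|/h$. We have $|\tilde y-y|\lesssim|y-w|^\beta\le h^\beta\lambda^b$. Lemma 7.3(a) therefore gives
$$|f_j(\tilde y)|\lesssim h^\beta\lambda^b.$$
To bound the other factors, write $y=Q(u)+f_Q(y)$ as in (7.1). By Lemma 7.1(a) and Lemma 7.3(b),
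$$|f_k(\tilde y)|\lesssim|f_k(Q(u))|+|f_Q(y)|+|\tilde y-y|\lesssim(\delta_k+\delta_j)\lambda^b.$$
Thus $|f_k(\tilde y)|/\delta_k$ is $\lesssim\lambda^b$ for $k>j$, and is $\lesssim\lambda^b\delta_j/h^\beta$ for $k<j$. Since $\sum_{1\le k<j}2^k=2^j-2$,
$$T(y)\lesssim\lambda^{\kappa/2}\left(\frac{h^\beta}{\delta_j}\right)^{2^j}\left(\frac{\delta_j}{h^\beta}\right)^{2^j-2}\le\Lambda^{-2}\lambda^{\kappa/2}.\tag{7.5}$$

*The contradiction.* Use (7.5) where $|y-w|\le r_1/2$ and (7.4) elsewhere. With (6.1), (6.2) and $\tau\le h^{2S}$, this gives
$$\mathcal E_w(T)\lesssim\Lambda^{-4}\int(1+|y-w|/h)^{\kappa-2S}d\mu(y)+h^{2S-\kappa}.$$
Here $2S-\kappa\ge\alpha+1$. Summing over dyadic annuli with $\mu(\mathbb B(w,r))\le Br^\alpha$ shows that the integral is $\lesssim h^\alpha$. Hence
$$F(w)\le\mathcal E_w(T)/T(w)^2\lesssim(\Lambda^{-4}+h)h^\alpha.$$
For large $\Lambda$ and small $h$, this contradicts $F(w)\ge\Theta h^\alpha$. ∎

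*Proof of Theorem 5.1.* We have $h/8\ge1/n$ and $\varepsilon\lesssim n^{-\beta}$. So (a) and (b) follow from Proposition 7.1.

For (c), let $\Omega_k$ be the set of points whose nearest output set is $\mathcal G_k$, with ties broken by index. Put $\Phi=\Psi/\int\Psi$, and let $\nu_k$ have Lebesgue density $\mathbf 1_{\Omega_k}(y)V[\Phi(y-\cdot)]$. Since $\int\Psi\gtrsim h^q$, replacing $V[\Phi(y-\cdot)]$ by $(\Phi*\mu)(y)$ changes $\nu_k$ by $\lesssim\tau h^{-q}\le h$ in total variation.

Draw $x$ from $\mu$, with label $j$. Independently draw $\zeta$ with density $\Phi$. Then $x+\zeta$ has density $\Phi*\mu$, and $\mathbb E|\zeta|\lesssim h$ by (6.1). Therefore
$$\|\nu_k-a_k\mu_k\|_{BL}\lesssim h+\mathbb P(x+\zeta\notin\Omega_j).$$
Suppose $x+\zeta\in\Omega_i$ with $i\ne j$. Then $\operatorname{dist}(x+\zeta,\mathcal G_i)\le|\zeta|$, because $x\in\mathcal G_j$. By (5.2), $x\in\mathcal O(2|\zeta|+h)$. With $\gamma'=\min(\gamma,1)$, this event has probability at most $B\,\mathbb E(2|\zeta|+h)^{\gamma'}\lesssim h^{\gamma'}$. ∎

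### 7.4 Samples

*Proof of Theorem 5.2.* We check the three conditions of Proposition 7.1.

*Condition 2.* In each class take a maximal $c_0h/8$-separated set. By (4.2), these sets have $\lesssim h^{-\alpha}\le M$ points in total. The ball of radius $c_0h/8$ about any one of them contains no sample of its class with probability at most $\exp(-M(c_0h/8)^\alpha/B)$. This is at most $M^{-3}$ if $C_2$ is large. So, with probability at least $1-1/M$, every point of every $\mathbb X_k$ is within $c_0h/4$ of $W\cap\mathbb X_k$. We work on this event.

*Condition 1.* It suffices to find, for each $x\in W\cap\mathbb X_k$, a candidate centered at $x$ that follows $\mathbb X_k$. Let $\{s_i\}$ be a $c_0h/2$-net of $\{s\in\mathbb R^{\alpha_k}:|s|\le h\}$ with at most $(5/c_0)^\alpha$ points. By (4.1), there are points $y_i\in W\cap\mathbb X_k$ within $c_0h/2$ of $Q_x(s_i)$. The patch $Q_x$ meets the requirement of Section 6.3 for $Z=\{y_i\}$. So some candidate $Q$ of dimension $\alpha_k$, centered at $x$, also meets it.

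Write $y_i=Q_x(s_i')+f_{Q_x}(y_i)$ as in (7.1). Then $|s_i'-s_i|\le c_0h/2$ and $|f_Q(Q_x(s_i'))|\lesssim h^\beta$. Every ball of radius $c_0h$ inside $\{|s|\le h\}$ contains some $s_i'$. Lemma 7.1(b) therefore gives $\max_{|s|\le h}|f_Q(Q_x(s))|\lesssim h^\beta$. By Lemma 7.2, also $\max_{|t|\le h}|f_{Q_x}(Q(t))|\lesssim h^\beta$. By Lemma 7.3 with $z_k=x$, the patch $Q$ follows $\mathbb X_k$ with some constant, which we take as $C_0$.

*Condition 3.* The witness $w$ in (7.3) is a sample point, so it lies in some class $\mathbb X_k$. That class is near, and $|f_k(w)|\lesssim h^\beta$ by Lemma 7.3(a). Now (7.3) gives $\delta_k\lesssim h^\beta$.

Proposition 7.1 yields (a) and (b), and no constant depends on $q$. Under (5.2), each sample point lies in the output set of its own class. So step 4 makes no error. A point in two output sets lies in $\mathcal O(Cn^{-\beta})$, which gives the bound on the number of queries. ∎

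### 7.5 Lower bounds

In the proof of Theorem 5.3, each class is the graph over a coordinate subtorus $\mathbb T^\alpha$ of a function with $C^{m,\beta-m}$ norm and Lipschitz constant at most $1/10$. It carries the image of the uniform measure, and two classes always have equal weights. Unused coordinates are zero. These measures are equidimensional for $B$ large in terms of $\alpha$ and $\beta$. The distance from a point to such a graph is at least half the vertical distance.

*Proof of (a).* Put $\epsilon=cn^{-\beta}$ with $c$ small. For a smooth $2\pi$-periodic function $g$, let $\mu[g]$ be the law of $(u,\epsilon g(nu_1))$ with $u$ uniform on $\mathbb T^\alpha$.

The function $u\mapsto e^{-i\ell_{\alpha+1}\epsilon g(nu_1)}$ has frequencies only in $n\mathbb Z\times\{0\}$. So, for $|\ell|_\infty<n$, the Fourier coefficient of $\mu[g]$ vanishes unless $\ell_1=\dots=\ell_\alpha=0$. In that case it depends only on the distribution of the values of $g$.

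Let $\phi$ be smooth and $2\pi$-periodic, equal to $0$ near $0$ and to $1$ near $\pi$. Define
$$g(t)=\phi(2t)\quad\text{on }[0,\pi],\qquad g(t)=\phi(2t+\pi)-1\quad\text{on }[\pi,2\pi].$$
This extends to a smooth periodic function. Its value distribution is the average of those of $\phi$ and $\phi-1$. Hence $\mu[g]$ and $\frac12(\mu[\phi]+\mu[\phi-1])$ have the same coefficients for $|\ell|_\infty<n$.

The two classes of the second measure are at vertical distance $\epsilon$. Over each $u$, one of them is at vertical distance at least $\epsilon/2$ from the support of $\mu[g]$. ∎

For (b) and (c) we choose $\mu$ at random. Each sample point is generated from a fair label and an independent uniform parameter in $\mathbb T^\alpha$. We exhibit *ambiguous* points, whose labels are conditionally independent fair bits given the sample, the set of ambiguous indices and all other labels. If there are $H$ of them, a procedure with at most $R$ queries is entirely correct with conditional probability at most $2^{R-H}$. Averaging then gives one measure on which the procedure fails as claimed.

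Divide $\mathbb T^\alpha$ into $N^\alpha$ cubes $I$ of side $h=2\pi/N$, one of them centered at $0$. Let $\psi_I$ be a rescaled smooth bump supported in $I$ and equal to $1$ on the concentric cube of side $h/2$. Put $\epsilon=ch^\beta$ with $c$ small. Call a sample point *lonely* if its parameter is the only one in its cube and lies in the smaller concentric cube.

*Proof of (b).* Choose $N$ with $\frac18\log M\le MN^{-\alpha}\le\frac14\log M$. Let $g=\epsilon\sum_I\xi_I\psi_I$, where the $\xi_I$ are independent and uniform on $[-1,1]$. The classes are the graphs of $g$ and $g+\epsilon$. Their distance is at least $\epsilon/2\gtrsim(\log M/M)^{\beta/\alpha}$.

The number of lonely points has mean $2^{-\alpha}M(1-N^{-\alpha})^{M-1}\gtrsim M^{3/4}$. Moving one parameter changes it by at most $2$. By the bounded differences inequality, it is $\gtrsim M^{3/4}$ with probability $1-o(1)$.

Condition on the parameters. The coefficient $\xi_I$ of a lonely point affects no other point. The height of that point is uniform on $[-\epsilon,\epsilon]$ under one label and on $[0,2\epsilon]$ under the other. So, independently and with probability $1/2$, each lonely point has height in $[0,\epsilon]$, and it is then ambiguous. Thus $H\gtrsim M^{3/4}$ with probability $1-o(1)$, which proves (b). ∎

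*Proof of (c).* Here $\gamma<\alpha$. Take $N=\lceil M^{1/\alpha}\rceil$, and write parameters as $(u,v)\in\mathbb T^{\alpha-\gamma}\times\mathbb T^\gamma$. Use only the $N^{\alpha-\gamma}$ cubes centered on $\{v=0\}$. For $k=1,2$ let $g_k=\epsilon\sum_I\xi_{k,I}\psi_I$, with independent $\xi_{k,I}$ uniform on $[-1,1]^\gamma$. The classes are
$$\mathbb X_1=\{(u,v,g_1(u,v))\},\qquad\mathbb X_2=\{(u,g_2(u,v),v)\}.$$

The distance from $(u,v,g_1(u,v))$ to $\mathbb X_2$ is comparable to $|v-g_2(u,g_1(u,v))|$. For fixed $u$, the map $v\mapsto v-g_2(u,g_1(u,v))$ is uniformly bi-Lipschitz on $\mathbb T^\gamma$. The same holds with the classes exchanged. Hence $\eta(r)\gtrsim r$ for $r\le1$, and $\mu(\mathcal O(\delta))\lesssim\delta^\gamma$, with constants depending only on $\alpha$. So $\mu\in\mathcal P_\gamma$.

Consider the lonely points in these cubes that have $|v|_\infty\le\epsilon$. Condition on their indices and on the cube of every parameter. Under either label, such a point is uniform on the product of its central $u$-cube with $[-\epsilon,\epsilon]^{2\gamma}$. The point and its label are independent of all other points and labels. These points are therefore ambiguous.

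The number of lonely points in the chosen cubes is at most $N^{\alpha-\gamma}$ and has mean $\gtrsim N^{\alpha-\gamma}$. So it is $\gtrsim N^{\alpha-\gamma}$ with probability $\gtrsim1$. Each such point has $|v|_\infty\le\epsilon$ independently with probability $(4\epsilon/h)^\gamma$. On this event, $H$ dominates a binomial variable whose number of trials tends to infinity and whose mean satisfies
$$\lambda\sim N^{\alpha-\beta\gamma}\sim M^{1-\beta\gamma/\alpha}\ge1.$$
That variable exceeds $2+\lambda/2$ with probability $\gtrsim1$. This follows from Chebyshev's inequality for large $\lambda$ and from the Poisson limit for bounded $\lambda$. Some ambiguous point then goes unqueried, and the procedure errs with conditional probability at least $1/2$. ∎

### 7.6 Analytic classes and Gaussian noise

*Proof of Theorem 5.4.* In this proof, implied constants may depend on $\mu$.

Let $j\ne k$, and let $\varphi$ be the restriction of $\operatorname{dist}(\cdot,\mathbb X_k)^2$ to $\mathbb X_j$. It is analytic near $\mathbb X_j\cap\mathbb X_k$. The set of points near which $\varphi$ vanishes identically is open, and it is closed by the identity theorem. It is empty, since $\mathbb X_j$ is connected and not contained in $\mathbb X_k$.

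By compactness, finitely many coordinate balls cover $\mathbb X_j\cap\mathbb X_k$, on each of which some directional derivative of $\varphi$ is bounded away from $0$. Let $s\ge1$ bound the orders of these derivatives over all pairs $j,k$.

We use the following sublevel estimate [22]. If $|\psi^{(i)}|\ge c$ on an interval and $i\ge1$, then $\{|\psi|\le a\}$ has length at most $C_i(a/c)^{1/i}$. Apply it to $\varphi$ along coordinate lines, and note that $\varphi\gtrsim1$ away from the intersection. Fubini's theorem gives the first bound below. Applying the estimate to a segment of length $\sim r$ gives the second:
$$\mu(\mathcal O(\delta))\lesssim\delta^{2/s},\qquad\eta(r)\gtrsim r^{s/2}\quad(r\le1).\tag{7.6}$$

By compactness and Cauchy's estimates, the Taylor polynomials of degree $i-1$ of the local graphs satisfy Definitions 4.1 and 4.2 with $\beta=i$ and a bound $C^i$. So, for all large $i$, the measure $\mu$ is admissible with $(\alpha,\beta,B)=(q-1,i,i^i)$.

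Put $n=(M/\log M)^{1/(q-1)}$. Let $i=i(M)$ tend to infinity so slowly that Theorem 5.2 applies with these parameters and its constant is at most $n$. This choice does not depend on $\mu$. Run Algorithm 1 with it.

By (7.6), eventually $\eta(1/n)\ge n^{1-i}$, and $M\mu(\mathcal O(n^{1-i}))\to0$. So (5.1) holds, and with probability tending to $1$ no sample point lies in the overlap. Theorem 5.2 gives the result. ∎

*Proof of Theorem 5.5.* For $|\ell|_\infty<n$, let $P_\ell$ be the Taylor polynomial of $e^{-i\ell\cdot x}$ of degree $10qn$. On $[-1,1]^q$ its error is at most $e^{-n}$. Put $H_\ell(y)=\mathbb E\,P_\ell(y+i\sigma\xi')$, where $\xi'$ is standard Gaussian.

All nonconstant monomials in the coordinates of $\xi_j+i\xi'$ have mean zero. Hence $H_\ell(x_j+\sigma\xi_j)$ has mean $\int P_\ell\,d\mu$. Since $|P_\ell(z)|\le e\max(1,|\ell\cdot z|)^{10qn}$, Gaussian moment bounds show that its second moment is at most $e^{Cn\log n}$. This is at most $M^{1/4}$ when $c$ is small.

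Let $v_\ell$ be the sample mean, rounded to a fine grid so that all later steps are measurable. By Chebyshev's inequality and a union bound, $|v_\ell-\hat\mu(\ell)|\le n^{-2S}$ for all these $\ell$ with probability at least $1-M^{-1/2}$. Theorem 5.1 then supplies $K$ and the $\nu_k$.

Let $\varphi_\sigma$ be the noise density. Let $\chi$ be a Lipschitz cutoff equal to $1$ on $[-1,1]^q$ and supported in $[-2,2]^q$. Put
$$p_k=a_k\mu_k*\varphi_\sigma,\qquad\tilde p_k=(\chi\nu_k)*\varphi_\sigma.$$
For $|g|\le1$, the function $\chi\cdot(g*\varphi_\sigma)$ is bounded and Lipschitz, uniformly in $g$. By duality,
$$\|\tilde p_k-p_k\|_1\lesssim\|\nu_k-a_k\mu_k\|_{BL}\lesssim n^{-\min(\gamma,1)}.$$
The classifier $\tilde k(y)=\arg\max_k\tilde p_k(y)$ has excess risk $\int(\max_kp_k-p_{\tilde k})\le\sum_k\|\tilde p_k-p_k\|_1$. ∎

## 8 Conclusions

For smooth classes, signal separation and classification share one resolution limit, $\eta(1/n)\sim n^{-\beta}$, and it allows the classes to cross. Above the limit, both the number of classes and the classes themselves can be recovered. For crossings of codimension $\gamma$, the goal of [1], perfect classification with one label per class, is attainable exactly when $\beta\gamma>\alpha$.

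Several questions remain. Our classes have no boundary, and Theorem 5.1 requires them to have equal dimension. Corollary 5.1 leaves a logarithmic gap when $\beta\gamma\le\alpha$, and we do not claim that the rate in Theorem 5.5 is optimal. The constants grow rapidly with $\beta$ and $B$, so a practical algorithm needs further work.
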